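# A short convergence proof for the Yen–Muu extragradient algorithm for quasiconvex equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yen and Muu introduced a linesearch extragradient algorithm for equilibrium problems that need not be monotone. Their main theorem says that a subsequence of the iterates tends to a quasi-solution when the bifunction is semistrictly quasiconvex in its second variable, and that the whole sequence tends to the unique solution in the strongly quasiconvex case. We give a short, self-contained proof under the same hypotheses. It rests on one implication, which is applied first to the iterates and then to their limit. The proof also repairs an incorrect bound on the linesearch step in the original argument, and it extends to every cluster point.

**Keywords:** Equilibrium problem · Quasiconvexity · Normal subgradient · Linesearch

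**Mathematics Subject Classification:** 90C33 · 65K10 · 90C26

## 1 Introduction

Throughout, $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ satisfies $f(x,x)=0$ on $C$. The associated equilibrium problem is

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge 0 \text{ for all } y\in C. \tag{EP}$$

Fan's existence theorem [2] allows $f(x,\cdot)$ to be quasiconvex. Most algorithms, including the extragradient methods of [10], need it to be convex. They work with the regularized bifunction

$$f_\rho(x,y):=f(x,y)+\frac1{2\rho}\|y-x\|^2,\qquad \rho>0,$$

which has the same equilibria as $f$ in the convex case, but may have more in the quasiconvex case.

For pseudomonotone quasiconvex problems, Yen and Muu [11] studied a normal-subgradient method, and Iusem and Lara [5] a proximal point method. In [12], Yen and Muu combined a proximal step, a linesearch and a normal-subgradient step, and replaced monotonicity by solvability of the Minty problem. A variant using the strong subdifferential was proposed in [7], and both algorithms are surveyed in [3]. The only proof of the convergence theorem [12, Theorem 1] known to us is the original one. Our comments on it refer to the arXiv text.

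That proof passes to limits $\bar x,\bar y,\bar z$ of the iterates, the proximal points and the linesearch points. Drawing on three preceding propositions, it establishes in turn

$$f(\bar z,\bar x)=0,\qquad f(\bar z,\bar y)=0,\qquad \bar x=\bar y.$$

The second identity relies on an incorrect lower bound for the linesearch step. Convergence of the whole sequence is left to a remark, which assumes that the quasi-solutions are exactly the Minty solutions.

In this note we prove the theorem without these three identities and without auxiliary lemmas. The idea is that a successful linesearch puts a Minty solution strictly on one side of the cutting hyperplane. If $\bar x$ is not a quasi-solution, the linesearch still succeeds in the limit, so the separation survives. This is impossible along a subsequence on which the hyperplanes approach the Minty solution, and the step-size rule provides such a subsequence.

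Section 2 recalls the definitions. Section 3 contains the algorithm, the proof, and an account of which ingredients come from earlier work.

## 2 Preliminaries on quasiconvexity and normal subdifferentials

**Definition 1.** Let $\varphi:\mathbb R^n\to\mathbb R$. In the conditions below, $x,y\in C$ and $t\in(0,1)$ are arbitrary, and $z=x+t(y-x)$. On $C$, the function $\varphi$ is called

(i) *quasiconvex* if $\varphi(z)\le\max\{\varphi(x),\varphi(y)\}$;

(ii) *semistrictly quasiconvex* if it is quasiconvex and $\varphi(y)<\varphi(x)$ implies $\varphi(z)<\varphi(x)$;

(iii) *strongly quasiconvex* with modulus $\gamma>0$ if
$$\varphi(z)\le\max\{\varphi(x),\varphi(y)\}-\frac\gamma2\,t(1-t)\|y-x\|^2 .$$

The *normal subdifferential* of $f(z,\cdot)$ at $x$ (see [4, 12]) is the set $\partial_2^*f(z,x)$ of all $g\in\mathbb R^n$ such that, for every $u\in\mathbb R^n$,

$$f(z,u)<f(z,x)\ \Longrightarrow\ \langle g,u-x\rangle<0. \tag{1}$$

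A point $x\in C$ is a *$\rho$-quasi-solution* of (EP) if $f_\rho(x,y)\ge0$ for all $y\in C$. Since $f_\rho\ge f$, every solution is a $\rho$-quasi-solution. We write $P_C$ for the Euclidean projection onto $C$, which is nonexpansive.

## 3 The algorithm and its convergence

The Minty problem attached to (EP) is

$$\text{find } p\in C \text{ with } f(z,p)\le0 \text{ for all } z\in C. \tag{DEP}$$

We write $S$ for the solution set of (EP) and $S_d$ for that of (DEP).

**Algorithm 1** (Yen and Muu [12]). The data are $x^0\in C$, numbers $\alpha,\theta\in(0,1)$, and positive sequences with

$$\rho_k\searrow\bar\rho>0,\qquad \sum_k\sigma_k=\infty,\qquad \sum_k\sigma_k^2<\infty .$$

Iteration $k=0,1,\dots$ consists of three operations.

- Choose a minimizer $y^k$ of $f_{\rho_k}(x^k,\cdot)$ over $C$. Stop if $y^k=x^k$.
- Let $t_k$ be the largest $t\in\{\theta,\theta^2,\dots\}$ for which $z=x^k+t(y^k-x^k)$ satisfies
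$$f(z,x^k)-f(z,y^k)\ge\frac{\alpha}{2\rho_k}\|y^k-x^k\|^2, \tag{2}$$
and put $z^k=x^k+t_k(y^k-x^k)$.
- Choose a unit vector $g^k\in\partial_2^*f(z^k,x^k)$ and put $x^{k+1}=P_C(x^k-\sigma_kg^k)$. Stop if $x^{k+1}=x^k$.

The hypotheses are those of [12]:

- **(A0)** $f$ is jointly continuous on some open neighbourhood of $C\times C$;
- **(A1)** for each $x\in C$, the function $f(x,\cdot)$ is semistrictly quasiconvex on $C$;
- **(A2)** $S_d\ne\emptyset$;
- **(A3)** $\sup_k\|y^k\|<\infty$.

**Remark 1.** The linesearch is finite. Indeed, $f_{\rho_k}(x^k,y^k)\le f_{\rho_k}(x^k,x^k)=0$, $y^k\ne x^k$ and $\alpha<1$. Hence (2) is strict at $z=x^k$, and by (A0) it holds for all small $t$.

**Theorem 1** ([12, Theorem 1]). *Assume (A0)–(A3), and let Algorithm 1 produce an infinite sequence $\{x^k\}$. Then some subsequence of $\{x^k\}$ tends to a $\bar\rho$-quasi-solution. If moreover each $f(x,\cdot)$, $x\in C$, is strongly quasiconvex on $C$, then (EP) has exactly one solution, and the whole sequence tends to it.*

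*Proof.* Fix $p\in S_d$. For $x,y\in C$, $0<t<1$ and $z=x+t(y-x)$, assumption (A1) gives

$$f(z,y)<f(z,x)\ \Longrightarrow\ f(z,p)\le0=f(z,z)<f(z,x). \tag{3}$$

**Step 1: Choice of the subsequence.** By (2), the premise of (3) holds for $x^k,y^k,z^k$. Thus (1) gives

$$\delta_k:=\langle g^k,x^k-p\rangle>0 .$$

Put $a_k:=\|x^k-p\|^2+\sum_{i\ge k}\sigma_i^2$. Expanding $\|x^{k+1}-p\|^2\le\|x^k-\sigma_kg^k-p\|^2$, we get

$$0\le a_{k+1}\le a_k-2\sigma_k\delta_k . \tag{4}$$

So $\{a_k\}$ decreases, $\{x^k\}$ is bounded, and $\sum_k\sigma_k\delta_k<\infty$. As $\sum_k\sigma_k=\infty$, we have $\liminf_k\delta_k=0$. By (A3), there is an infinite set $K$ of indices along which

$$\delta_k\to0,\qquad (x^k,y^k,t_k)\to(\bar x,\bar y,\bar t)\in C\times C\times[0,\theta].$$

Along $K$ we also have $z^k\to\bar z:=\bar x+\bar t(\bar y-\bar x)$.

**Step 2: $\bar x$ is a $\bar\rho$-quasi-solution.** All limits in this step are taken along $K$, using (A0). Suppose that $f_{\bar\rho}(\bar x,u)<0$ for some $u\in C$. From $f_{\rho_k}(x^k,y^k)\le f_{\rho_k}(x^k,u)$ we obtain $f_{\bar\rho}(\bar x,\bar y)<0$. Hence $\bar y\ne\bar x$, and

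$$f(z,\bar x)-f(z,\bar y)>\frac{\alpha}{2\bar\rho}\|\bar y-\bar x\|^2$$

holds at $z=\bar x$. By continuity it holds at $z=\bar x+\theta^m(\bar y-\bar x)$ for some fixed $m\ge1$. Then $t=\theta^m$ passes the test (2) for all large $k\in K$, so $\bar t\ge\theta^m>0$.

The limit of (2) at $z=z^k$ gives $f(\bar z,\bar y)<f(\bar z,\bar x)$, so (3) yields $f(\bar z,p)<f(\bar z,\bar x)$. Since $p+\delta_kg^k\to p$, it follows that

$$f(z^k,p+\delta_kg^k)<f(z^k,x^k)\qquad\text{for large }k\in K.$$

This contradicts (1), because $\langle g^k,\,p+\delta_kg^k-x^k\rangle=0$.

**Step 3: The strongly quasiconvex case.** Let $x$ be any $\bar\rho$-quasi-solution, and let $\gamma$ be a modulus of $f(x,\cdot)$. If $y\in C$ and $f(x,y)\le0$, then for $0<t<1$,

$$0\le f_{\bar\rho}\big(x,x+t(y-x)\big)\le\frac t2\Big(\frac t{\bar\rho}-\gamma(1-t)\Big)\|y-x\|^2 . \tag{5}$$

Taking $t$ small forces $y=x$. Thus $f(x,y)>0$ for all $y\in C\setminus\{x\}$. In particular $x\in S$, and $x=p$ because $f(x,p)\le0$.

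This applies to $\bar x$ and to every solution of (EP), so $\bar x=p$ and $S=\{p\}$. The decreasing sequence $\{a_k\}$ therefore tends to $0$ along $K$, and hence along all indices. Consequently $x^k\to p$. ∎

**Remark 2** (Sources of the ingredients).

(i) Implication (3) at the iterates is [12, Proposition 2(ii)]. Inequality (4) is the usual projected-subgradient estimate, as in [12, Proposition 4]. Adding the tail $\sum_{i\ge k}\sigma_i^2$ is a standard way to make it monotone.

(ii) The point $p+\delta_kg^k$ is the projection of $p$ onto the cutting hyperplane. Its use in quasiconvex minimization is due to Nesterov; see [8] and [9, Lemma 1]. Here it replaces the estimate on two balls in [11, 12], which follows Kiwiel [6]. The persistence of a strictly acceptable trial step is a familiar argument for Armijo rules.

(iii) The computation (5) is the one in [12, Proposition 1(ii)]; see also [5]. There it is used to conclude that $f(x,y)\ge0$. Keeping the strict inequality gives uniqueness and $\bar x=p$ at the same time. The inclusion $S_d\subseteq S$ of [12, Lemma 1] is then not needed.

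The proof in [12] uses the bound $t_k\ge\theta$, which holds only when the first trial step is accepted. It makes no other use of the maximality of $t_k$. The next example shows that maximality is essential, so that proof has to be supplemented by an argument such as the first paragraph of Step 2.

**Example 1.** Let $C=\mathbb R^2$, $\rho_k=1$ and $f(x,y)=\langle Jx,y\rangle$, where $J$ is the rotation by $\pi/2$. Then (A0)–(A2) hold with $S_d=\{0\}$. The function $f_1(x,\cdot)$ attains its minimum $-\|x\|^2/2$ at $x-Jx$, so $0$ is the only $1$-quasi-solution. For $z=x^k-tJx^k$, inequality (2) reads $\|x^k\|^2\ge\frac\alpha2\|x^k\|^2$, so every $t$ passes the test.

Start from $x^0\ne0$, and use $t_k=\theta^{k+1}$ in place of the largest step. Inequality (4) remains valid and $\|y^k\|=\sqrt2\,\|x^k\|$, so (A3) holds. The vector $g^k=Jz^k/\|z^k\|$ is orthogonal to $z^k$. Hence $\langle x^{k+1},z^k\rangle=\langle x^k,z^k\rangle=\|x^k\|^2$, and

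$$\|x^{k+1}\|\ge\frac{\|x^k\|^2}{\|z^k\|}=\frac{\|x^k\|}{\sqrt{1+t_k^2}} .$$

Since $\prod_k(1+t_k^2)<\infty$, the iterates stay bounded away from $0$. Neither stopping rule is met, and no cluster point is a $1$-quasi-solution.

Step 2 applies to any convergent subsequence on which $\delta_k\to0$. Combining this with the bound $\|x^{k+1}-x^k\|\le\sigma_k$, in the spirit of Alber, Iusem and Solodov [1], strengthens the first assertion of the theorem.

**Corollary 1.** *Assume (A0)–(A3), and let Algorithm 1 produce an infinite sequence $\{x^k\}$. Then every cluster point of $\{x^k\}$ is a $\bar\rho$-quasi-solution.*

*Proof.* Let $\hat x$ be a cluster point, let $\varepsilon>0$, and put $I=\{k:\|x^k-\hat x\|<\varepsilon\}$. If $\sum_{k\in I}\sigma_k$ were finite, there would be an index $l$ with

$$\|x^l-\hat x\|+\sum_{k\in I,\ k\ge l}\sigma_k<\varepsilon .$$

Since $\|x^{k+1}-x^k\|\le\sigma_k$, induction would put every $k\ge l$ in $I$, contrary to $\sum_k\sigma_k=\infty$. Hence $\sum_{k\in I}\sigma_k=\infty$.

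As $\sum_k\sigma_k\delta_k<\infty$, infinitely many $k\in I$ satisfy $\delta_k<\varepsilon$. Since $\varepsilon$ is arbitrary, the set $K$ in Step 1 can be chosen with $\bar x=\hat x$, and Step 2 applies. ∎

## Conclusion

The convergence theorem of Yen and Muu follows from implication (3), used at the iterates and at their limit, together with the elementary estimates (4) and (5). The algorithm and the hypotheses are unchanged. The proof includes the lower bound on the linesearch step and, in the strongly quasiconvex case, both uniqueness and convergence of the whole sequence. In the semistrictly quasiconvex case, it also shows that all cluster points are quasi-solutions.
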